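# A SHORT PROOF OF THE SMITH-PYKE THEOREM ON THE TWO-ARMED BANDIT WITH FINITE MEMORY

Claude

*Autonomous unpublished manuscript*

**1. Summary.** In 1965, Smith and Pyke [8] defined rules $R_r^s$ for the two-armed bandit with a memory of $r$ tosses. For $r\geq3$, $1\leq s\leq r-2$ and heads probabilities $0<p_2<p_1<1$, they computed the worth of these rules and showed that it increases strictly with $s$. This paper gives a shorter, self-contained proof of that theorem. The ratio in which the two coins are used is exhibited as a weighted average of the first $s+1$ terms of a single increasing sequence.

**2. Introduction.** Two coins fall heads with unknown probabilities $p_1=1-q_1$ and $p_2=1-q_2$. A player tosses one of them at a time and wants the long-run proportion of heads to be large. Each choice of coin may depend only on the coins used and the results seen in the last $r$ tosses.

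The problem is due to Robbins [6], whose rule is to change coins whenever the last $r$ results are tails. Under it the coins are used in the limiting ratio $(q_2/q_1)^r$. Isbell [4] improved on this by sending the player back to the old coin if the new one begins with a tail. Smith and Pyke [8] required the new coin to begin with $s$ heads, and their Theorem 3.1 says that a larger $s$ is better, up to $s=r-2$. Later work has enlarged the class of rules, by randomization (Samuels [7]; see also [3]), by allowing dependence on time (Cover [1]), or by allowing an arbitrary finite-state memory (Cover and Hellman [2]).

The only earlier proof of the Smith-Pyke theorem that we know is the original one. It cross-multiplies the ratios for $s$ and $s+1$, regroups the eight resulting products, bounds their sum from below, and shows by an induction on $s$ that the bound is positive. Our purpose is to remove that calculation. We observe that the expected numbers of tosses of the two coins in a suitable cycle are partial sums of two series which do not involve $s$. It is then enough to compare single terms.

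The division of play into long blocks and testing blocks, and the reduction to a ratio of expectations, are ideas of [8]. We prove what is needed of them. The averaging principle used at the end is classical, being the mediant inequality, or the discrete form of l'Hospital's rule for monotonicity (see Pinelis [5]). The further rules in Section 4 of [8], and the conjecture made there, are not treated.

A *state* is a word of length $r$ in the letters $H_1,T_1,H_2,T_2$, the subscript naming the coin and the most recent toss standing last. Exponents denote repetition. A *rule* $R$ assigns to each state the coin to be tossed next. It is *symmetric* if it commutes with the interchange of the subscripts 1 and 2. As in [4] and [8], the *worth* $W(R,p_1,p_2)$ is the limiting expected proportion of heads, minimized over the initial state and over the two ways of assigning $p_1,p_2$ to the coins. We assume throughout that $0<p_2<p_1<1$.

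LEMMA 2.1. *Let $R$ be symmetric. Suppose that from every initial state, after an a.s. finite time, the tosses fall into independent, identically distributed cycles. Suppose that the expected number of tosses of coin $i$ in a cycle is $n_i$, where $0<n_i<\infty$ and $n_i$ does not depend on the initial state. Then the coins are used in the limiting ratio $V(R,p_1,p_2)=n_1/n_2$ a.s., and*

$$W=p_2+(p_1-p_2)\,V/(1+V). \tag{2.1}$$

*In particular, $W$ is a strictly increasing function of $V$.*

PROOF. The strong law, applied to the cycles, shows that coin $i$ is used with limiting frequency $n_i/(n_1+n_2)$. Applied to the successive outcomes of coin $i$, it shows that a limiting proportion $p_i$ of them are heads. Hence the proportion of heads tends a.s., and by bounded convergence in expectation, to the right side of (2.1). This is so for every initial state. By symmetry, interchanging $p_1$ and $p_2$ has the same effect as relabelling the initial state, and so gives the same limit. ∎

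We also recall the expected time $e_m$ needed to obtain $m$ consecutive successes in independent trials with success probability $0<u<1$. It is finite, and conditioning on the trial after the first run of $m-1$ successes gives $e_m=e_{m-1}+1+(1-u)e_m$, with $e_0=0$. Therefore

$$e_m=u^{-1}+u^{-2}+\cdots+u^{-m}. \tag{2.2}$$

**3. The rules $R_r^s$ and their worth.** Let $r\geq3$ and $1\leq s\leq r-2$. Below, $i$ and $j$ denote different coins.

DEFINITION. The rule $R_r^s$ tosses the most recently used coin again, unless the state has one of the forms

$$\text{(a)}\ \ T_i^{\,r},\qquad\qquad \text{(b)}\ \ T_i^{\,r-t-1}H_j^{\,t}\,T_j\quad(0\leq t<s),$$

in which case it changes coins.

This rule is symmetric, and it never changes coins after a head. Isbell's rule is $R_r^1$.

A *test* of a coin consists of tossing it until it shows either a tail (*failure*) or $s$ heads (*success*). A *long block* of a coin consists of tossing it until $r$ consecutive tails have appeared within the block. By (2.2), a long block of coin $i$ has expected length

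$$\lambda_i=q_i^{-1}+\cdots+q_i^{-r}=(1-q_i^r)/(p_iq_i^r).$$

LEMMA 3.1. *Starting from $T_i^r$, the rule $R_r^s$ tests coin $j$. It then plays a long block, of coin $j$ if the test succeeds and of coin $i$ if it fails, and so arrives at $T_j^r$ or $T_i^r$ respectively. Moreover, $T_1^r$ is reached a.s. from every initial state.*

PROOF. By (a), coin $j$ is tossed first. It is kept after each head, and a tail after $t<s$ heads produces (b) and brings back coin $i$. So the test is carried out, and the long block begins with the stated coin.

We check that the block is not cut short. The toss preceding it is a head or belongs to the other coin, so (a) first occurs at the end of the block. For (b) to occur, the current unbroken run on one coin must consist of $t<s$ heads and a tail, and must be preceded by $r-t-1\geq2$ tails of the other coin. After a success, however, the run begins with $s$ heads. After a failure, it is preceded by only one tail of the other coin. This proves the first assertion.

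From any state, the next $2r$ results are $r$ heads followed by $r$ tails with probability at least $(p_2q_1)^r$. Neither (a) nor (b) can interrupt such a string, so it leads to $T_1^r$ or $T_2^r$. One of these states is therefore reached a.s. From $T_2^r$, coin 1 is tested repeatedly until it succeeds, and the ensuing long block leads to $T_1^r$. ∎

Starting from $T_1^r$, let a *cycle* consist of tests of coin 2 up to its first success, and then tests of coin 1 up to its first success, each test being followed by its long block. A cycle ends at $T_1^r$, so successive cycles are independent and identically distributed.

In a cycle, coin 1 has a long block after each failure of coin 2, and one more after its own success. It thus has as many long blocks as coin 2 has tests, and this number is geometric with mean $p_2^{-s}$. The lengths of the long blocks are independent of the results of the tests. The tests of coin 1, laid end to end, amount to tossing that coin until it shows $s$ consecutive heads. By (2.2), and the same count for coin 2,

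$$n_1=\lambda_1p_2^{-s}+\sum_{k=1}^s p_1^{-k},\qquad n_2=\lambda_2p_1^{-s}+\sum_{k=1}^s p_2^{-k}. \tag{3.1}$$

Lemma 2.1 now applies, and we can prove the theorem.

THEOREM 3.1 (Smith and Pyke). *Let $r\geq3$, $1\leq s\leq r-2$ and $0<p_2<p_1<1$. Then*

$$V(R_r^s,p_1,p_2)=\frac{q_2^r}{q_1^r}\cdot\frac{p_1^{s-1}(1-q_1^r)+q_1^{r-1}p_2^s(1-p_1^s)}{p_2^{s-1}(1-q_2^r)+q_2^{r-1}p_1^s(1-p_2^s)}, \tag{3.2}$$

*and, if $s\leq r-3$,*

$$W(R_r^{s+1},p_1,p_2)>W(R_r^s,p_1,p_2). \tag{3.3}$$

PROOF. Summing the geometric series in (3.1) and multiplying $n_1$ and $n_2$ by $p_1^sp_2^s$ gives (3.2).

For (3.3), insert $p_i^{-s}=1+\sum_{k=1}^s q_ip_i^{-k}$ in (3.1). This gives

$$V(R_r^s,p_1,p_2)=\frac{a_0+a_1+\cdots+a_s}{b_0+b_1+\cdots+b_s}, \tag{3.4}$$

where $a_0=\lambda_1$, $b_0=\lambda_2$ and, for $k\geq1$,

$$a_k=\lambda_1q_2\,p_2^{-k}+p_1^{-k},\qquad b_k=\lambda_2q_1\,p_1^{-k}+p_2^{-k}.$$

These terms are positive and do not depend on $s$. We claim that $a_k/b_k$ is strictly increasing for $k\geq0$.

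For $k\geq1$,

$$\frac{a_k}{b_k}=\lambda_1q_2-\frac{\lambda_1q_1\lambda_2q_2-1}{(p_1/p_2)^k+\lambda_2q_1}, \tag{3.5}$$

which increases strictly with $k$ because $p_1>p_2$ and $\lambda_iq_i>1$. For the step from $k=0$ to $k=1$, the identity $1/(p_i\lambda_i)=q_i^r/(1-q_i^r)$ gives

$$\frac{a_1}{a_0}-\frac{b_1}{b_0}=f(q_2)-f(q_1),\qquad f(q)=\frac{q}{1-q}-\frac{q^r}{1-q^r}=\frac{q+\cdots+q^{r-1}}{1-q^r}.$$

The last form shows that $f$ is strictly increasing on $(0,1)$. Since $q_2>q_1$, we obtain $a_1/b_1>a_0/b_0$, and the claim follows.

By (3.4), $V$ is the average of $a_0/b_0,\ldots,a_s/b_s$ with weights $b_0,\ldots,b_s$. Passing from $s$ to $s+1$ brings in, with positive weight, a term larger than all the earlier ones. The average therefore rises, and by Lemma 2.1 so does $W$. ∎

For $s=1$, formula (3.2) reduces to $(q_2/q_1)^r(1-q_1^rq_2)/(1-q_1q_2^r)$, which exceeds Robbins' ratio $(q_2/q_1)^r$ because $q_1<q_2$. Thus, under the hypotheses of the theorem, every $R_r^s$ has greater worth than Robbins' rule, and for $s\geq2$ greater worth than Isbell's.

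As an illustration, take $r=4$, $p_1=0.5$ and $p_2=0.4$. The ratios $a_k/b_k$ for $k=0,1,2$ are $30/16.79$, $47/19.29$ and $116.5/39.83$. Formula (3.4) then gives $V=2.13$ for $s=1$ and $V=2.55$ for $s=2$, in agreement with Table I of [8].

## REFERENCES

[1] COVER, T. M. (1968). A note on the two-armed bandit problem with finite memory. *Information and Control* **12** 371–377.

[2] COVER, T. M. and HELLMAN, M. E. (1970). The two-armed-bandit problem with time-invariant finite memory. *IEEE Trans. Information Theory* **16** 185–195.

[3] GEIGER, M., ELOY, C. and WYART, M. (2021). How memory architecture affects learning in a simple POMDP: the two-hypothesis testing problem. arXiv:2106.08849.

[4] ISBELL, J. R. (1959). On a problem of Robbins. *Ann. Math. Statist.* **30** 606–610.

[5] PINELIS, I. (2006). L'Hospital-type rules for monotonicity and limits: Discrete case. arXiv:math/0611665.

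[6] ROBBINS, H. (1956). A sequential decision problem with a finite memory. *Proc. Nat. Acad. Sci.* **42** 920–923.

[7] SAMUELS, S. M. (1968). Randomized rules for the two-armed-bandit with finite memory. *Ann. Math. Statist.* **39** 2103–2107.

[8] SMITH, C. V. and PYKE, R. (1965). The Robbins-Isbell two-armed-bandit problem with finite memory. *Ann. Math. Statist.* **36** 1375–1386.
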